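\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\tW{\widetilde{W}}

\begin{document}
\title{A Short Proof of Exponential Ergodicity for Dissipative, Uniformly Elliptic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a diffusion in $\bR^n$ with deterministic, time dependent coefficients. The drift is strongly dissipative, locally Lipschitz and of linear growth, and the volatility is bounded and Lipschitz with bounded inverse. We give a short proof of the theorem of Cohen and Fedyashov that the laws of two solutions approach each other exponentially fast in total variation. The solutions are driven by the same noise, except in one direction where it is resampled, and It\^o's formula then bounds an exponential moment of their meeting time. We finish with an example showing that the estimate can fail if the volatility depends on a random predictable control.
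\end{abstract}

\section{Introduction}

Stochastic control with an average cost criterion rests on the state process forgetting where it started. The main result of Cohen and Fedyashov \cite[Theorem 7]{CF} makes this quantitative. For a strongly dissipative drift and a bounded Lipschitz volatility with bounded inverse, the transition operators satisfy
\begin{equation}
|P(\tau,t)[\psi](x)-P(\tau,t)[\psi](y)|\le C(1+|x|^2+|y|^2)e^{-\rho(t-\tau)}\|\psi\|_0,
\label{goal}
\end{equation}
where $\|\psi\|_0=\sup|\psi|$. The Lipschitz constant of the volatility $\sigma$ may be large, so solutions driven by the same noise need not approach each other.

There are two established routes to estimates of this kind. The first combines a Lyapunov function with local mixing. In \cite{CF} it takes a moment bound, the Bismut--Elworthy formula, irreducibility and an iterated coupling in discrete time, the last given in outline. Related results follow from general ergodic theorems (see \cite{HL}); for instance, \cite{LLT} combines heat kernel bounds with Harris' theorem in the form of \cite{HM}.

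The second route is more direct, and is the closest to ours. It starts from the reflection coupling of Lindvall and Rogers \cite{LR}, with concave functions of the distance as in \cite{CW,Eb}. To allow a general $\sigma$, Priola and Wang \cite{PW} write $\sigma\sigma^\top=\lambda^2I+\sigma_0^2$, estimate the increments of the matrix square root $\sigma_0$, and reflect the constant part of the noise. This splitting underlies the Wasserstein contraction in \cite{Wang} and the Wasserstein and total variation estimates in \cite{CCDE}. Its analytic version, based on viscosity solutions, is developed in \cite{PP} and gives decay in weighted total variation in \cite{Por}.

Our proof shortens the second route. We keep the equation as it is and replace one scalar component of its noise by an independent one. There is then no square root to estimate and no second representation of the diffusion to introduce. A single explicit supermartingale gives the total variation bound, with no Wasserstein estimate, smoothing step, iteration or PDE along the way. We quote only It\^o's formula, L\'evy's characterisation of Brownian motion, and well-posedness of locally Lipschitz SDEs.

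The contribution is this economy, and the ingredients have precedents. The direction we resample is the one reflected in \cite{LR}. Our coupling lies halfway between that reflection and the synchronous coupling. As we recall, such a coupling appears in Chen and Li \cite{CL} under the name of coupling by projection, and for the Laplacian the whole interpolating family occurs in \cite[Proposition 2.4]{PP}. We recall test functions of the form `linear plus exponential' from \cite{Wang}. Keeping the test function positive at the diagonal, so that it controls total variation, is in the spirit of \cite{HM,Por}.

Section 2 gives the assumptions and states the theorem of \cite{CF}. Section 3 constructs the coupling, and Section 4 estimates its meeting time and completes the proof. Section 5 discusses random controls, and Section 6 closes the paper.

\section{Setup}

This section fixes notation and reduces the hypotheses of \cite{CF} to the two inequalities that we use.

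\subsection{The forward dynamics}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert--Schmidt norm and $\top$ for the transpose. Let $W$ be an $n$-dimensional Brownian motion and consider
\begin{equation}
dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad X_\tau=x\in\bR^n.
\label{sde}
\end{equation}

\begin{assumption}\label{reg}
The functions $b:\bR^+\times\bR^n\to\bR^n$ and $\sigma:\bR^+\times\bR^n\to\bR^{n\times n}$ are deterministic and Borel. They are locally Lipschitz in $x$, uniformly on bounded time intervals, and $|b(t,x)|+\|\sigma(t,x)\|\le \bar K(1+|x|)$ for some constant $\bar K$.
\end{assumption}

\noindent We need the following textbook result. It is It\^o's existence and uniqueness theorem together with the usual truncation of the coefficients (see \cite[Sections 5.2--5.3]{KS}).

\begin{theorem}\label{ito}
Let $D\subseteq\bR^m$ be open, and let $K_1\subseteq K_2\subseteq\cdots$ be compact subsets whose interiors cover $D$. Consider an SDE on $D$ with Borel coefficients that are bounded and Lipschitz in space on each $[0,j]\times K_j$.
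\begin{enumerate}[(i)]
\item From each point of $D$ there is a solution on $[0,T)$, where $T=\lim_j T_j$ and $T_j$ is its exit time from $K_j$.
\item Two processes that solve the equation up to a stopping time, with the same initial point and Brownian motion, agree up to that time.
\item If $D=\bR^m$ and the coefficients have linear growth, then $T=\infty$, and the law of the solution does not depend on the choice of Brownian motion.
\end{enumerate}
\end{theorem}

\noindent In particular, $P(\tau,t)[\psi](x):=\bE\,\psi(X_t)$ is well defined for bounded Borel $\psi$.

\subsection{The problem}

The statement to be proved is the following.

\begin{theorem}[{\cite[Theorem 7]{CF}}]\label{CFthm}
Let Assumption \ref{reg} hold, with $b(t,\cdot)$ of class $C^1$. Suppose there are $k,\bar\sigma,\ell>0$ such that, for all $t\ge0$ and $x,y,h\in\bR^n$,
\begin{enumerate}[(i)]
\item $\langle\nabla_xb(t,x)h,h\rangle\le-k|h|^2$,
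\item $\|\sigma(t,x)\|+\|\sigma^{-1}(t,x)\|\le\bar\sigma$,
\item $\|\sigma(t,x)-\sigma(t,y)\|\le\ell|x-y|$.
\end{enumerate}
Then there are $C,\rho>0$ such that (\ref{goal}) holds for all $0\le\tau\le t$, all $x,y\in\bR^n$ and all bounded continuous $\psi$.
\end{theorem}

\begin{remark}
These hypotheses are contained in Assumptions 1, 2 and 4 of \cite{CF}. There, (iii) takes the form of a uniform Lipschitz condition in $z$ on $\nabla_xH$, where $H$ is the Hamiltonian. The part of $\partial_{x_i}H$ that depends on $z$ is $\Tr((\partial_{x_i}\sigma)^\top z)$, so this condition says that $\nabla_x\sigma$ is bounded. As in \cite{CF}, the operators $P(\tau,t)$ are those of (\ref{sde}), in which the control has been absorbed into the coefficients. We return to this in Section 5.
\end{remark}

\noindent We work under a weaker condition.

\begin{assumption}\label{diss}
The matrix $\sigma(t,x)$ is invertible, and there are $\lambda,a,k>0$ such that, for all $t\ge0$ and $x,y,h\in\bR^n$, we have $|\sigma^{-1}(t,x)h|\le|h|/\lambda$ and
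\begin{equation}
\langle b(t,x)-b(t,y),x-y\rangle+\tfrac12\|\sigma(t,x)-\sigma(t,y)\|^2\le a|x-y|-k|x-y|^2.
\label{two}
\end{equation}
\end{assumption}

\noindent The hypotheses of Theorem \ref{CFthm} imply Assumption \ref{diss} with $\lambda=1/\bar\sigma$ and $a=\ell\bar\sigma$. Indeed, integrating (i) along the segment from $y$ to $x$ bounds the first term in (\ref{two}) by $-k|x-y|^2$. By (ii) and (iii), the second is at most $\frac12\cdot2\bar\sigma\cdot\ell|x-y|$.

\section{A coupling approach to the problem}

Our purpose here is to build two solutions whose distance has an inward drift when it is large, and a noise that never degenerates. Assumptions \ref{reg} and \ref{diss} are in force throughout Sections 3 and 4. They are invariant under shifts of time, so we take $\tau=0$. We fix initial points $x\ne y$.

\subsection{Illustration in one dimension}

This subsection serves only as motivation. When $n=1$, we can drive the two solutions by independent noises. Until they meet, their distance $r$ has drift at most $a-kr$ and variance rate at least $\lambda^2$. The drift brings it into a bounded interval, and the noise then takes it to zero.

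When $n>1$, independent noise perpendicular to the line joining the solutions creates an outward drift of order $1/r$. We should therefore use independent noise along this line only.

\subsection{General case}

For $(p,q)$ in $D=\{(p,q)\in\bR^n\times\bR^n:p\ne q\}$, put
\[
\eta=\frac{p-q}{|p-q|},\qquad \theta=\frac1{|\sigma^{-1}(t,q)\eta|},\qquad v=\theta\,\sigma^{-1}(t,q)\eta .
\]
Then
\begin{equation}
|v|=1,\qquad \sigma(t,q)v=\theta\eta,\qquad \lambda\le\theta\le\|\sigma(t,q)\|.
\label{dir}
\end{equation}
Since $\sigma^{-1}$ is bounded, it is locally Lipschitz along with $\sigma$. Hence $v$ is locally Lipschitz on $D$, uniformly on bounded time intervals. On the diagonal we set $v=0$.

Let $B$ be a scalar Brownian motion independent of $W$. Writing $v_t=v(t,X_t,Y_t)$, we consider the system
\begin{equation}
\begin{aligned}
dX_t&=b(t,X_t)dt+\sigma(t,X_t)dW_t,& X_0&=x,\\
dY_t&=b(t,Y_t)dt+\sigma(t,Y_t)d\tW_t,& Y_0&=y,\\
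d\tW_t&=(I-v_tv_t^\top)dW_t+v_t\,dB_t,& \tW_0&=0.
\end{aligned}
\label{sys}
\end{equation}

\begin{lemma}\label{coupling}
The system (\ref{sys}) has a solution for all $t\ge0$, in which $\tW$ is a Brownian motion. Moreover $X_t=Y_t$ for all $t\ge T:=\inf\{s:X_s=Y_s\}$.
\end{lemma}

\begin{proof}
Substitute the third equation into the second, and apply Theorem \ref{ito} on $D$ with $K_j=\{|p|+|q|\le j,\ |p-q|\ge1/j\}$. This gives $(X,Y)$ up to a time $T=\lim T_j$. Set $v_t=0$ for $t\ge T$, so that $\tW$ is defined for all time. As $|v_t|\in\{0,1\}$, we have $(I-v_tv_t^\top)^2+v_tv_t^\top=I$, and $\tW$ is a Brownian motion by L\'evy's theorem.

By uniqueness, the global solutions of (\ref{sde}) from $x$ and $y$, driven by $W$ and $\tW$ respectively, extend $X$ and $Y$. If $T<\infty$ they are bounded on $[0,T]$, so $|X_{T_j}-Y_{T_j}|=1/j$ for large $j$, and $X_T=Y_T$. Thus $T$ is the first meeting time. After $T$ we have $d\tW=dW$, so the process equal to $Y$ before $T$ and to $X$ afterwards solves the same equation as $Y$. By uniqueness it equals $Y$.
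\end{proof}

\medskip
\noindent The next lemma shows that the picture from one dimension survives.

\begin{lemma}\label{dist}
On $[0,T)$, the distance $r_t=|X_t-Y_t|$ satisfies $dr_t=\beta_tdt+dN_t$, where $N$ is a stochastic integral with respect to $(W,B)$, and
\[
\beta_t\le a-kr_t,\qquad d\langle N\rangle_t\ge\lambda^2dt.
\]
\end{lemma}

\begin{proof}
Write $\delta b=b(t,X_t)-b(t,Y_t)$ and $\delta\sigma=\sigma(t,X_t)-\sigma(t,Y_t)$, and evaluate $\eta,\theta,v$ at $(t,X_t,Y_t)$. By (\ref{dir}),
\[
d(X_t-Y_t)=\delta b\,dt+(\delta\sigma+\theta\eta v^\top)dW_t-\theta\eta\,dB_t.
\]
At $X_t-Y_t$ the norm has gradient $\eta$ and Hessian $\Pi/r_t$, where $\Pi=I-\eta\eta^\top$ is an orthogonal projection. Since $\Pi\eta=0$, It\^o's formula gives
\[
\beta_t=\langle\eta,\delta b\rangle+\frac{\|\Pi\,\delta\sigma\|^2}{2r_t},\qquad
dN_t=(\eta^\top\delta\sigma+\theta v^\top)dW_t-\theta\,dB_t.
\]
The bound on $\beta_t$ follows on dividing (\ref{two}) by $r_t$. As $B$ is independent of $W$, we have $d\langle N\rangle_t\ge\theta^2dt\ge\lambda^2dt$.
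\end{proof}

\begin{remark}
The last line is the reason for resampling. The reflection $d\tW=(I-2vv^\top)dW$ of \cite{LR} gives $dN=(\eta^\top\delta\sigma+2\theta v^\top)dW$, and these terms can cancel, for example when $n=2$, $\sigma(t,X_t)=-I$ and $\sigma(t,Y_t)=I$. The splitting of \cite{PW} avoids this by changing the representation of the diffusion. In (\ref{sys}) nothing can cancel $\theta\,dB$.
\end{remark}

\section{Ergodicity of the forward process}

What remains is a scalar computation. We set
\begin{equation}
\rho=\frac{k}{2+4\exp\big(16a^2/(k\lambda^2)\big)}.
\label{rate}
\end{equation}

\subsection{The meeting time}

\begin{lemma}\label{meet}
The meeting time satisfies $\bE\,e^{\rho T}\le1+\dfrac{k}{2a}|x-y|$.
\end{lemma}

\begin{proof}
Let $\alpha=4a/\lambda^2$ and $R=4a/k$, and define $f$ on $[0,\infty)$ by
\[
f(0)=0,\qquad f'(r)=1+2e^{\alpha(R-r)}.
\]
Then $f$ is increasing and concave, so $0\le\rho f(r)\le\rho f'(0)r=kr/2$. Furthermore,
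\[
(a-kr)f'(r)+\frac{\lambda^2}2f''(r)\le a-2ae^{\alpha(R-r)}-kr\le-a-\frac{kr}2\le-a-\rho f(r).
\]
For the middle inequality, use $e^{\alpha(R-r)}\ge1$ if $r\le R$, and $kr/2\ge2a$ if $r\ge R$.

Since $f'>0>f''$, Lemma \ref{dist} and It\^o's formula now show that $e^{\rho t}(a+\rho f(r_t))$ has nonpositive drift on $[0,T)$. Up to time $j\wedge T_j$ its stochastic integral has a bounded integrand, and hence mean zero. Therefore
\[
a\,\bE\,e^{\rho(j\wedge T_j)}\le a+\rho f(r_0)\le a+\frac k2|x-y|,
\]
and we let $j\to\infty$ by monotone convergence.
\end{proof}

\subsection{Main result}

We can now prove a form of Theorem \ref{CFthm} with weaker hypotheses and explicit constants.

\begin{theorem}\label{main}
Let Assumptions \ref{reg} and \ref{diss} hold, and define $\rho$ by (\ref{rate}). For all $0\le\tau\le t$, all $x,y\in\bR^n$ and all bounded Borel $\psi$,
\[
|P(\tau,t)[\psi](x)-P(\tau,t)[\psi](y)|\le\Big(2+\frac ka|x-y|\Big)e^{-\rho(t-\tau)}\|\psi\|_0.
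\]
\end{theorem}

\begin{proof}
We may take $\tau=0$ and $x\ne y$. By Lemma \ref{coupling} and Theorem \ref{ito}(iii), the left hand side equals
\[
|\bE[\psi(X_t)-\psi(Y_t)]|\le2\|\psi\|_0\,\bP(T>t)\le2\|\psi\|_0\,e^{-\rho t}\,\bE\,e^{\rho T},
\]
and Lemma \ref{meet} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{CFthm}]
We saw in Section 2.2 that Assumption \ref{diss} holds with $\lambda=1/\bar\sigma$ and $a=\ell\bar\sigma$. Since $|x-y|\le1+|x|^2+|y|^2$, Theorem \ref{main} gives (\ref{goal}) with $C=2+k/(\ell\bar\sigma)$.
\end{proof}

\begin{remark}
Applying Markov's inequality to $e^{\rho T}-1$ instead gives, for $t>\tau$,
\[
|P(\tau,t)[\psi](x)-P(\tau,t)[\psi](y)|\le\frac{k\,|x-y|\,\|\psi\|_0}{a\,(e^{\rho(t-\tau)}-1)}.
\]
So the strong Feller estimate \cite[Theorem 5]{CF}, an ingredient of the original argument, is here a by-product. We have not optimised the constants.
\end{remark}

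\section{Connection to controlled dynamics}

This section is not needed for the proof; it explains which controls can be absorbed into (\ref{sde}). In \cite{CF} the coefficients arise as $b(t,x,u_t)$ and $\sigma(t,x,u_t)$, with $k,\bar\sigma,\ell$ independent of $u$. Theorem \ref{main} therefore covers all deterministic measurable controls, with common constants. It also covers any feedback control whose closed loop coefficients satisfy Assumptions \ref{reg} and \ref{diss}.

One might instead try to read (\ref{goal}) as comparing two solutions that share a random predictable control. These need not be Markov processes, and on that reading the estimate is false.

\begin{proposition}
Let $n=1$, $b(t,x,u)=-x$ and $\sigma(t,x,u)=(2+\cos u)^{-1/2}$ for $u\in\bR$. With zero running cost, these satisfy Assumptions 1--4 of \cite{CF}. There are a predictable control $u$ and continuous functions $\psi_t$ with $\|\psi_t\|_0=1$ such that the controlled solutions started from $0$ and $\pi$ satisfy
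\[
\limsup_{t\to\infty}\,\bE\big[\psi_t(X^0_t)-\psi_t(X^\pi_t)\big]\ge\tfrac12 .
\]
\end{proposition}

\begin{proof}
The assumptions hold because $b=-x$, while $\sigma$ does not depend on $x$ and lies in $[3^{-1/2},1]$. Let $u$ solve $du_t=e^t(2+\cos u_t)^{-1/2}dW_t$ with $u_0=0$. Then $X^x_t=e^{-t}(x+u_t)$. For $\psi_t(x)=\cos(e^tx)$, the expectation in the statement equals $2\,\bE\cos u_t$.

The function $g(u)=\frac74\cos u+\frac18\cos2u$ satisfies $g''(u)=(\frac14-\cos u)(2+\cos u)$, so It\^o's formula gives
\[
\bE\,g(u_t)=g(0)+\frac12\int_0^te^{2s}\Big(\frac14-\bE\cos u_s\Big)ds.
\]
If $\limsup_{s\to\infty}\bE\cos u_s<\frac14$, the right hand side tends to infinity. This is impossible, as $g$ is bounded.
\end{proof}

\section{Conclusion}

For locally Lipschitz deterministic coefficients of linear growth, uniform ellipticity and the dissipativity condition (\ref{two}) give exponential convergence in total variation by one coupling and one supermartingale. Resampling a single direction of the noise keeps the distance between the solutions nondegenerate and adds nothing to its drift. This proves the main theorem of \cite{CF} for all bounded Borel test functions, with a prefactor linear in $|x-y|$ and constants that depend only on $k$, $\bar\sigma$ and $\ell$.

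\end{document}
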